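# Optimal Decompositions in Convexification of Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We convexify an inequality $f(x)\ge g(y)$ by treating its two sides separately, without assuming that $f$ is homogeneous. For every $f$ and every prescribed range of $g$, we find the least number of inequalities $F(x)\ge G(y)$ that, with separate constraints on $x$ and $y$, always suffices to describe the closed convex hull. Suppose that this number is infinite, that $f$ has a bounded domain, and that $f$ and the range are semialgebraic or, more generally, o-minimally definable. Then $N$ such inequalities with quasiconcave $F$ have optimal worst-case error $\Theta(N^{-1/(r-1)})$, where $r$ is a rank attached to the level sets of $f$. We compute this rank for monomials with positive exponents in which some variables are confined to positive intervals.

Throughout, $T\subseteq\mathbb R^d$ is a nonempty set of *levels*, and $A(t)\subseteq\mathbb R^n$ is nonempty for each $t\in T$. The main case is $A(t)=\{x\in X\mid f(x)\ge t\}$, but equations and systems are also covered. A *right-hand side* is any map $g:Y\to T$, where $\emptyset\ne Y\subseteq\mathbb R^m$ and $m$ is arbitrary. It is *full* if $g(Y)=T$, which for a given $g$ can be arranged by shrinking $T$. Let

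$$S_g=\{(x,y)\mid y\in Y,\ x\in A(g(y))\},\qquad K_g=\operatorname{cl\,conv}S_g,$$

$$\phi_\alpha(t)=\inf\{\alpha^Tx\mid x\in A(t)\},\qquad D=\{\alpha\mid \phi_\alpha\text{ is finite on }T\}.$$

The functions $\phi_\alpha$, $\alpha\in D$, are the *profiles*. Two profiles $\phi,\psi$ are *equivalent* if $\phi=a+b\psi$ for constants $a$ and $b>0$. We write $p\in\{0,1,\dots,\infty\}$ for the number of classes of nonconstant profiles. Norms are Euclidean.

**Theorem 1** *Let $g$ be full, $\bar X=\operatorname{cl\,conv}\bigcup_{t\in T}A(t)$ and $\bar Y=\operatorname{cl\,conv}Y$. For a set $\Psi$ of functions $\psi:T\to\mathbb R$, define*

$$F_\psi(x)=\inf\{\ell(x)\mid \ell\text{ affine},\ \ell\ge\psi(t)\text{ on }A(t)\text{ for all }t\in T\},$$

$$G_\psi(y)=\sup\{\ell'(y)\mid \ell'\text{ affine},\ \ell'\le\psi\circ g\text{ on }Y\},$$

$$R_\Psi=\{(x,y)\in\bar X\times\bar Y\mid F_\psi(x)\ge G_\psi(y)\text{ for all }\psi\in\Psi\}.$$

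*Let $\varepsilon\ge0$. Assume that for each unit vector $\alpha\in D$ there are $a\in\mathbb R$ and $\chi\in\{0\}\cup\{b\psi\mid b>0,\ \psi\in\Psi\}$ with*

$$0\le\phi_\alpha-a-\chi\le\varepsilon\quad\text{on }T.\tag{1}$$

*Then $R_\Psi$ is a closed convex set that contains $K_g$ and lies within distance $\varepsilon$ of it. In particular, $K_g=R_\Psi$ if $\Psi$ contains one profile from each of the $p$ classes.*

*Proof* The condition $F_\psi(x)\ge G_\psi(y)$ is a conjunction of inequalities $\ell(x)\ge\ell'(y)$, each valid for $S_g$. Hence $R_\Psi$ is closed, convex, and contains $K_g$.

Let $(\hat x,\hat y)\in R_\Psi\setminus K_g$. Projection onto $K_g$ gives a valid inequality $\alpha^Tx+\beta^Ty\ge c$, with $\|(\alpha,\beta)\|=1$, whose violation at $(\hat x,\hat y)$ is the distance to $K_g$. Validity means that $\phi_\alpha(g(y))\ge c-\beta^Ty$ on $Y$. Since $g$ is full, $\alpha\in D$. Since $\|\alpha\|\le1$, scaling provides $a$ and $\chi$ satisfying (1). Thus

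$$\alpha^Tx-a\ge\chi(t)\ \text{ on }A(t),\qquad \chi(g(y))\ge c-\beta^Ty-a-\varepsilon\ \text{ on }Y.\tag{2}$$

If $\chi=b\psi$, then

$$\alpha^T\hat x-a\ge bF_\psi(\hat x)\ge bG_\psi(\hat y)\ge c-\beta^T\hat y-a-\varepsilon.$$

If $\chi=0$, the inequalities (2) extend to $\bar X$ and $\bar Y$ and give the same comparison of the outer terms. So the violation is at most $\varepsilon$. The last assertion is the case $\varepsilon=0$. □

## 1 Separated Inequalities: Motivation

The function $G_\psi$ is the closed convex envelope of $\psi\circ g$. For an inequality with $f(X)\subseteq T$ and $\psi$ nondecreasing, $F_\psi$ is the closed concave envelope of $\psi\circ f$. Theorem 1 therefore applies $p$ transformations to both sides and convexifies each side on its own. We first consider when one transformation is enough.

**Proposition 1** *We have $p\le1$ if and only if there are real functions $\psi$ on $T$ and $a,b$ on $D$, with $b\ge0$, such that*

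$$\phi_\alpha(t)=a(\alpha)+b(\alpha)\psi(t)\qquad(\alpha\in D,\ t\in T).\tag{3}$$

*In that case $K_g=R_{\{\psi\}}$ for every full $g$.*

*Proof* Condition (3) says that all nonconstant profiles are equivalent. It also gives (1) with $\varepsilon=0$. □

The closest earlier result is Theorem 3 of Tawarmalani and Richard [14]. It obtains the hull from the concave envelope of $f$ and the convex envelope of $g$ when $f$ is continuous and positively homogeneous and $g\ge0$. In that setting, apart from the trivial case $T=\{0\}$, we have $\phi_\alpha(t)=t\phi_\alpha(1)$, which is (3) with $a=0$ and $\psi(t)=t$. Moreover, $\alpha^Tx\ge\phi_\alpha(1)f(x)$ wherever $f>0$, and also where $f=0$ if $0\in T$. The proof of Theorem 1 then works with the concave envelope of $f$ in place of $F_\psi$ and recovers their description.

*Example 1* Condition (3) holds for functions that are not homogeneous. If $f(x)=-\operatorname{dist}(x,C)$ for a nonempty closed convex set $C$, then $\phi_\alpha(t)=\phi_\alpha(0)+t\|\alpha\|$ for $t\le0$.

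On the other hand, bounding one variable can make $p$ infinite. Let $f(x)=x_1x_2$ on $[1,2]\times\mathbb R_+$, $T=[1,4]$, and $\alpha=(s,1)$ with $1<s<4$. The profile equals $s+t$ on $[1,s]$ and $2\sqrt{st}$ on $[s,4]$. It stops being affine at $s$, so these profiles are pairwise inequivalent. □

Khajavirad, Michalek and Sahinidis [7] build relaxations by transforming a function before convexifying it. Xu et al. [16] write a signomial term set with two concave power functions and convexify one of them. Example 1 of [14] shows that a single inequality between transforms of the two sides can miss the hull. Hulls of particular bounded monomials appear in [1, 2, 9, 11], and convergent polyhedral relaxations for factorable functions appear in [18]. The proof of Theorem 1 is the lifting argument of [11, 12] and [14, Proposition 1], with the lifted inequalities grouped by profile.

We are not aware of an earlier converse to the homogeneous decomposition, or of lower bounds for the functions it does not cover. Our main results supply both. Theorem 2 shows that the number $p$ is optimal for every $f$, even against arbitrary functions $F$ and $G$ chosen with knowledge of $g$. Theorem 3 gives the optimal order of approximation for bounded definable level sets, and Theorem 4 gives it uniformly over Lipschitz families of level sets. Both concern inequalities with quasiconcave $F$.

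Several ideas come from other fields. Condition (3) is Gorman's polar form of a cost function [6], and our rank is an affine version of Lewbel's rank of a demand system [10]. The least number of relations $F(x)\ge G(y)$ with a given intersection is a form of the biorder dimension [3]. The crossing argument in Lemma 1(a) goes back to Dushnik and Miller [5].

## 2 Profile Decomposition

An *$N$-system* for $g$ is a set

$$R=\{(x,y)\in X'\times Y'\mid F_j(x)\ge G_j(y),\ j=1,\dots,N\}\supseteq\operatorname{conv}S_g.$$

Here $X'$ and $Y'$ are arbitrary sets, and $F_j$ and $G_j$ are arbitrary extended-real functions on $\mathbb R^n$ and $\mathbb R^m$. All of them may depend on $g$.

The *error* of $R$ is the supremum of the distances from its points to $K_g$. The system is *exact* if $R=K_g$, and *quasiconcave* if every $F_j$ is quasiconcave. In particular, $R_\Psi$ is a quasiconcave $N$-system when $|\Psi|\le N$. Define

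$$E_N=\sup_{g\text{ full}}\ \inf\{\text{error of }R\mid R\text{ is a quasiconcave $N$-system for }g\}.$$

Given levels $t_0,\dots,t_q$, let $\Delta=\{\mu\in\mathbb R^q_+\mid\sum_{i=1}^q\mu_i\le1\}$. We view $\mu\in\Delta$ as weights on these levels, with $\mu_0=1-\sum_{i=1}^q\mu_i$. For $\alpha\in D$, write

$$\Gamma(\alpha)=\big(\phi_\alpha(t_i)-\phi_\alpha(t_0)\big)_{i=1}^q,\qquad \phi_\alpha[\mu]=\sum_{i=0}^q\mu_i\phi_\alpha(t_i)=\phi_\alpha(t_0)+\Gamma(\alpha)^T\mu.$$

The next lemma turns a configuration of half-spaces in $\Delta$ into a hard right-hand side.

**Lemma 1** *Let $\varepsilon>0$. For $j=0,\dots,N$, let $\alpha^j\in D$ with $\|\alpha^j\|\le M$, let $\mu^j\in\Delta$, and assume that*

$$H_j=\{\mu\in\Delta\mid\phi_{\alpha^j}[\mu]\ge\phi_{\alpha^j}[\mu^j]+\varepsilon\}\ne\emptyset.$$

*Put $\varepsilon'=\varepsilon/(2\sqrt{1+M^2})$. There is a full $g$ with the following properties.*

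*(a) If $\mu^j\in H_l$ whenever $j\ne l$, every $N$-system has error at least $\varepsilon'$.*

*(b) If $\mu^j\in\operatorname{conv}(H_j\cup H_l)$ whenever $j\ne l$, every quasiconcave $N$-system has error at least $\varepsilon'$.*

*Proof* Let $\Phi(t)=(\phi_{\alpha^j}(t))_{j=0}^N$ and define

$$Y=\{(w,\sigma,\sigma t)\mid t\in T,\ \sigma=\pm1,\ w\le\Phi(t)\},\qquad g(w,\sigma,u)=\sigma u.$$

Then $g$ is full, and $(\alpha^j)^Tx\ge w_j$ is valid for $S_g$.

Choose $x^{ji}\in A(t_i)$ with $(\alpha^j)^Tx^{ji}\le\phi_{\alpha^j}(t_i)+\varepsilon/2$. Put $\xi^j(\mu)=\sum_{i=0}^q\mu_ix^{ji}$ and $x^j=\xi^j(\mu^j)$. Let $y^j=(w^j,0,0)$, where

$$w^j_j=\phi_{\alpha^j}[\mu^j]+\varepsilon,\qquad w^j_l=\min_i\phi_{\alpha^l}(t_i)\quad(l\ne j).$$

The point $(x^j,y^j)$ violates $(\alpha^j)^Tx\ge w_j$ by at least $\varepsilon/2$. Its distance to $K_g$ is therefore at least $\varepsilon'$.

We claim that, for all $j$ and $l$,

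$$(\xi^j(\mu),y^l)\in\operatorname{conv}S_g\qquad\text{for }\mu\in H_l.\tag{4}$$

Indeed, $v=\sum_i\mu_i\Phi(t_i)-w^l$ is nonnegative. So the points $(x^{ji},\Phi(t_i)-v,\sigma,\sigma t_i)$, $\sigma=\pm1$, lie in $S_g$. Averaging them with weights $\mu_i/2$ gives (4).

Suppose that an $N$-system contains none of the $N+1$ points $(x^j,y^j)$. We have $x^j\in X'$ because $x^j$ lies in the projection of $\operatorname{conv}S_g$, and $y^j\in Y'$ by (4). Hence two of the points, say those indexed by $j$ and $l$, violate the same inequality $F\ge G$. Order them so that $G(y^j)\le G(y^l)$. By (4),

$$F(\xi^j(\mu))\ge G(y^j)\qquad\text{for }\mu\in H_j\cup H_l.$$

In case (a) this applies to $\mu=\mu^j$. In case (b) it extends to $\mu^j$ by quasiconcavity. Either way it contradicts $F(x^j)<G(y^j)$. □

**Theorem 2** *Let $N\ge0$ be an integer. Every full right-hand side has an exact $N$-system if and only if $N\ge p$. In particular, one inequality suffices for every full right-hand side if and only if (3) holds.*

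*Proof* Sufficiency is Theorem 1. Let $N<p$ and take $N+1$ pairwise inequivalent nonconstant profiles $\phi_{\alpha^j}$.

They remain nonconstant and inequivalent on some finite set of levels $t_0,\dots,t_q$. To see this, first choose finitely many levels on which all of them are nonconstant. On these levels each pair satisfies at most one relation $\phi=a+b\psi$ with $b>0$, and we add a level at which that relation fails.

After scaling the $\alpha^j$, the vectors $\theta^j=\Gamma(\alpha^j)$ are distinct unit vectors. Let $\Delta$ contain the closed ball with center $\bar\mu$ and radius $\rho>0$, and put $\mu^j=\bar\mu-\rho\theta^j$. Then

$$(\theta^l)^T(\bar\mu-\mu^l)=\rho,\qquad(\theta^l)^T(\mu^j-\mu^l)=\rho\big(1-(\theta^l)^T\theta^j\big)>0\quad(j\ne l).$$

Lemma 1(a) applies with $\varepsilon$ the least of these numbers. The last assertion follows from Proposition 1. □

We turn to approximation. At $\alpha\in\operatorname{int}D$, the concave function $\alpha\mapsto\phi_\alpha(t)$ is differentiable exactly when $\alpha^Tx$ has a unique minimizer over $\operatorname{cl\,conv}A(t)$. That minimizer is then the gradient [13, Corollary 23.5.3 and Theorem 25.1].

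The *rank* $r$ is the largest $q$ for which some $\alpha\in\operatorname{int}D$ has unique, affinely independent minimizers at $q+1$ levels. We set $r=0$ if $D$ has no interior. Thus $r\le n$, and $r$ is the largest dimension spanned by the optimal solutions of a fixed linear objective as the level varies.

**Lemma 2** *If $1\le q\le r$, there are levels $t_0,\dots,t_q$, a number $M$, and a nonempty relatively open subset $\Sigma$ of the unit sphere of $\mathbb R^q$ such that each $\theta\in\Sigma$ equals $\Gamma(\alpha)$ for some $\alpha\in D$ with $\|\alpha\|\le M$.*

*Proof* By the definition of rank, we can choose the levels and $\bar\alpha\in\operatorname{int}D$ so that $\Gamma$ has a surjective derivative at $\bar\alpha$. Let $J$ be a right inverse of that derivative. For some $\tau>0$ and all $\|h\|\le\tau$,

$$\Gamma(\bar\alpha+Jh)=\Gamma(\bar\alpha)+h+\omega(h),$$

where $\omega$ is continuous and $\|\omega(h)\|\le\|h\|/2$. If $\|v\|\le\tau/2$, Brouwer's theorem gives a fixed point of $h\mapsto v-\omega(h)$ in the ball of radius $\tau$. At that point $\Gamma(\bar\alpha+Jh)=\Gamma(\bar\alpha)+v$.

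So the image of a bounded subset of $D$ contains an open ball. Pass to a smaller ball whose closure misses the origin, and normalize using the positive homogeneity of $\Gamma$. □

Below, *definable* refers to a fixed o-minimal expansion of the real field. This covers semialgebraic sets, and also sets described with exponentials, logarithms and real powers [15]. We use the following standard facts from [4, Chapters 3, 4, 6 and 7] and, for the last one, [17, Chapter 5].

- A definable equivalence relation has a definable set of representatives.
- A definable set of dimension $s\ge1$ contains the image of a nonempty open subset of $\mathbb R^s$ under a definable injective $C^1$ map.
- Definable sets of dimension zero are finite, and definable null sets are nowhere dense.
- For each finite $k$, a definable function on an open set is $C^k$ on a definable open subset with null complement.
- A bounded definable set of dimension at most $s$ is covered by $O(\delta^{-s})$ balls of radius $\delta\le1$.

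**Theorem 3** *(i) If $r\ge2$, there is $c>0$ such that $E_N\ge cN^{-1/(r-1)}$ for all $N\ge1$.*

*(ii) Assume that $\bar X$ is bounded and $\{(x,t)\mid t\in T,\ x\in A(t)\}$ is definable. If $r\le1$, then $p$ is finite. If $r\ge2$, then*

$$E_N=\Theta\big(N^{-1/(r-1)}\big),$$

*and this order is attained by systems $R_\Psi$ with $\Psi$ independent of $g$. The constants depend only on the family $A(\cdot)$.*

*Proof* (i) Apply Lemma 2 with $q=r$. The set $\Sigma$ contains points $\theta^0,\dots,\theta^N$ at mutual distance at least $\delta=c_1N^{-1/(r-1)}$, where $c_1>0$ depends only on $\Sigma$. Let $\alpha^j$ be the corresponding vectors of $D$. Take $\bar\mu$ and $\rho$ as in the proof of Theorem 2, and set every $\mu^j=\bar\mu$.

For $j\ne l$, the vector $\nu=\rho(\theta^j-\theta^l)/\|\theta^j-\theta^l\|$ satisfies

$$(\theta^j)^T\nu=-(\theta^l)^T\nu=\tfrac\rho2\|\theta^j-\theta^l\|\ge\tfrac{\rho\delta}2.$$

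With $\varepsilon=\rho\delta/2$, we get $\bar\mu+\nu\in H_j$ and $\bar\mu-\nu\in H_l$. Lemma 1(b) gives the bound.

(ii) Let $\Lambda=\max_{x\in\bar X}\|x\|$. Then $D=\mathbb R^n$ and

$$|\phi_\alpha(t)-\phi_{\alpha'}(t)|\le\Lambda\|\alpha-\alpha'\|\qquad(t\in T).\tag{5}$$

We may assume $p\ge1$. Put $\operatorname{osc}(\alpha)=\sup_T\phi_\alpha-\inf_T\phi_\alpha$. Equivalence of profiles is a definable relation on the unit vectors with positive oscillation. In each class, keep the vectors whose oscillation is at least half the supremum over the class. Let $P$ be a definable set of representatives of what remains. Every unit $\alpha$ with a nonconstant profile then satisfies

$$\phi_\alpha=a+b\phi_{\alpha'}\quad\text{for some }\alpha'\in P,\ a\in\mathbb R,\ 0<b\le2.\tag{6}$$

We show that $s=\dim P+1$ is at most $r$. The cone $\{\lambda\alpha\mid\lambda>0,\ \alpha\in P\}$ has dimension $s$. Let $u\mapsto\alpha(u)$ be a definable injective $C^1$ map into this cone from a nonempty open set $U\subseteq\mathbb R^s$. Fix $t_0\in T$ and put

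$$h_t(u)=\phi_{\alpha(u)}(t)-\phi_{\alpha(u)}(t_0).$$

Each $h_t$ is definable and, by (5), locally Lipschitz. These functions separate the points of $U$. Indeed, if they all agree at $u$ and $u'$, the two profiles differ by a constant. Then $\alpha(u)$ and $\alpha(u')$ lie on the same ray and have the same oscillation, so $u=u'$.

We construct by induction, for $k=0,\dots,s$, levels $t_1,\dots,t_k$ such that $(h_{t_1},\dots,h_{t_k})$ is a $C^1$ submersion on a nonempty open subset of $U$. The case $k=0$ is trivial. Given such levels with $k<s$, choose local $C^1$ coordinates $(v,w)$, ranging over an open box, with $v=(h_{t_1},\dots,h_{t_k})$ and $w\in\mathbb R^{s-k}$.

Some $h_t$ takes different values at two points with the same $v$. This function is $C^1$ on an open set with null complement. If $\partial h_t/\partial w$ vanished there, the locally Lipschitz function $h_t$ would not depend on $w$. So this derivative is nonzero on a nonempty open set, and $t_{k+1}=t$ completes the step.

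For the levels $t_0,\dots,t_s$, the image of $\Gamma:\mathbb R^n\to\mathbb R^s$ now has nonempty interior. Let $V$ be a dense open definable set on which all the functions $\alpha\mapsto\phi_\alpha(t_i)$ are $C^n$. If $r<s$, the derivative of $\Gamma$ has rank less than $s$ throughout $V$. By Sard's theorem $\Gamma(V)$ is null, and being definable it is nowhere dense. This contradicts $\Gamma(\mathbb R^n)\subseteq\operatorname{cl}\Gamma(V)$. Hence $\dim P\le r-1$.

If $r\le1$, then $P$ is finite, and so is $p$. If $r\ge2$, cover $P$ by $N$ balls of radius $\delta=O(N^{-1/(r-1)})$ with centers in $P$. Let $\Psi$ consist of the profiles of the centers. By (5) and (6), condition (1) holds with $\varepsilon=4\Lambda\delta$. Theorem 1 and part (i) finish the proof. □

The rate in Theorem 3 deteriorates as the rank grows. The next bound depends on neither rank nor dimension, and needs neither boundedness nor definability. Its proof uses the classical nets of Lipschitz functions from [8].

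**Theorem 4** *Let $T\subseteq[0,1]$, and assume that the Hausdorff distance between $\operatorname{conv}A(t)$ and $\operatorname{conv}A(t')$ is at most $\Lambda|t-t'|$. Then $E_N\le4\Lambda/\lfloor\log_2N\rfloor$ for $N\ge2$. Conversely, for each $N\ge2$ there is a function on a compact subset of $\mathbb R^{N+1}$ whose superlevel sets satisfy the assumption with $T=[0,1]$ and $\Lambda=1$, and for which $E_N\ge c/\log N$. Here $c>0$ is an absolute constant.*

*Proof* Split $[0,1]$ into $Q=\lfloor\log_2N\rfloor$ equal intervals. Let $\Psi$ consist of the at most $2^Q$ continuous functions that vanish at $0$ and have slope $\pm\Lambda$ on each interval. The profile of a unit $\alpha\in D$ extends to a $\Lambda$-Lipschitz function $\phi$ on $[0,1]$.

Build $\psi\in\Psi$ from left to right, choosing slope $+\Lambda$ exactly when $\phi-\phi(0)-\psi$ is nonnegative at the left endpoint. With slope $+\Lambda$ this difference is nonincreasing, with slope $-\Lambda$ it is nondecreasing, and it changes by at most $2\Lambda/Q$ on each interval. Its absolute value therefore never exceeds $2\Lambda/Q$, and Theorem 1 applies with $\varepsilon=4\Lambda/Q$.

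For the converse, use $Q=\lceil8\ln(N+1)\rceil$ intervals. By Hoeffding's inequality, a Hamming ball of radius $Q/4$ contains at most a fraction $e^{-Q/8}$ of $\{\pm1\}^Q$. A greedy choice gives sign vectors $\sigma^0,\dots,\sigma^N$, any two of which differ in at least $Q/4$ places.

Let $\psi_j$ be continuous with $\psi_j(0)=-1$, with slope $(1+\sigma^j_i)/2$ on the first half of interval $i$ and slope $(1-\sigma^j_i)/2$ on the second half. It is negative, nondecreasing and $1$-Lipschitz. Let $\alpha^0,\dots,\alpha^N$ be the standard basis of $\mathbb R^{N+1}$, and put

$$A(t)=\operatorname{conv}\{0,\psi_0(t)\alpha^0,\dots,\psi_N(t)\alpha^N\}.$$

These sets are nested and satisfy the assumption with $\Lambda=1$. They are the superlevel sets of $f(x)=\max\{t\mid x\in A(t)\}$ on $A(0)$, and $\phi_{\alpha^j}=\psi_j$.

Take the $2Q+1$ endpoints and midpoints as levels, and let every $\mu^j$ be the uniform weight vector $\bar\mu$. Let $\nu^i$ put weight $1$ at the midpoint of interval $i$ and weight $-1/2$ at each of its endpoints. Summing $\psi_j$ against $\nu^i$ gives $\sigma_i^j/(4Q)$. For $j\ne l$, set

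$$\nu=\frac1{2Q+1}\sum_{i:\ \sigma^j_i\ne\sigma^l_i}\sigma^j_i\nu^i.$$

The entries of $\nu$ sum to zero and are at most $1/(2Q+1)$ in absolute value. Hence $\bar\mu+\nu\in H_j$ and $\bar\mu-\nu\in H_l$ for $\varepsilon=1/(16(2Q+1))$. Lemma 1(b) completes the proof. □

The right-hand sides of Lemma 1 depend on $N$, and their dimension grows with $N$. When $r\ge2$, exactness already fails for one fixed function of two variables.

**Proposition 2** *If $r\ge2$, there is a right-hand side, defined on three disjoint discs in $\mathbb R^2$ and constant on each, that has no exact $N$-system for any $N$. It need not be full.*

*Proof* Apply Lemma 2 with $q=2$. Let $e_0=0$, let $e_1,e_2$ be the unit vectors, and let $g=t_i$ on the closed disc of radius $1/5$ about $e_i$. For $\theta=\Gamma(\alpha)\in\Sigma$, the inequality

$$\alpha^Tx\ge\phi_\alpha(t_0)+\theta^Ty-\tfrac15\tag{7}$$

is valid. If $\mu\in\Delta$, $x\in\sum_i\mu_iA(t_i)$ and $\|y-\mu\|\le1/5$, then $(x,y)\in\operatorname{conv}S_g$, because $y=\sum_i\mu_i(e_i+y-\mu)$.

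Choose $N+2$ distinct points $\theta^j=\Gamma(\alpha^j)$ of $\Sigma$. With $\bar\mu=(1/3,1/3)$, put

$$\mu^j=\bar\mu-\tfrac1{10}\theta^j\in\Delta,\qquad y^j=\bar\mu+(\tfrac1{10}+\eta)\theta^j.$$

For small $\eta>0$ we have $\|y^l-\mu^j\|\le1/5$ whenever $j\ne l$. Choose $x^j\in\sum_i\mu^j_iA(t_i)$ with $(\alpha^j)^Tx^j<\phi_{\alpha^j}[\mu^j]+\eta$. Then $(x^j,y^j)$ violates (7), while $(x^j,y^l)\in\operatorname{conv}S_g$ for $j\ne l$.

In an exact $N$-system, two of the points $(x^j,y^j)$ would violate the same inequality. This would give $F(x^j)<G(y^j)\le F(x^l)<G(y^l)\le F(x^j)$, which is impossible. □

The perspective decomposition of [14] joins the two sides through one auxiliary variable. More generally, say that $K_g$ is described with $s$ *linking variables* if, for some convex sets $C$ and $C'$,

$$K_g=\{(x,y)\mid\exists z\in\mathbb R^s:\ (x,z)\in C,\ (z,y)\in C'\}.$$

Taking $z=x$ shows that $n$ linking variables always suffice.

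**Proposition 3** *Some right-hand side, not necessarily full, requires at least $r$ linking variables.*

*Proof* Assume $r\ge1$. Let $\alpha$, the levels $t_0,\dots,t_r$ and the minimizers $x^0,\dots,x^r$ be as in the definition of rank. Let $Y=\{e_0,\dots,e_r\}$ be the vertex set of $\Delta$, with $e_0=0$, and let $g(e_i)=t_i$. Then $\gamma^Tx\ge\phi_\gamma[y]$ is valid for every $\gamma\in D$.

Suppose that $s<r$ linking variables suffice, and let $z^i$ be a witness for $(x^i,e_i)\in K_g$. The $z^i$ are affinely dependent, so $\sum_i\mu_iz^i=\sum_i\mu_i'z^i$ for some distinct $\mu,\mu'\in\Delta$. Order them so that $\phi_\alpha[\mu]\le\phi_\alpha[\mu']$.

By convexity of $C$ and $C'$, we have $(\sum_i\mu_ix^i,\mu')\in K_g$. Therefore the function

$$\gamma\mapsto\gamma^T\sum_i\mu_ix^i-\phi_\gamma[\mu']$$

is nonnegative on $D$. It is nonpositive at the interior point $\alpha$, so its gradient there vanishes. That gradient is $\sum_i(\mu_i-\mu_i')x^i$, which contradicts affine independence. □

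## 3 Application to Monomial Inequalities with Bounds

In [14, Theorem 4] the variables of the left-hand monomial range over the whole orthant. We now let $k$ of them be bounded, where $0\le k\le n$, and allow any right-hand side with values in a positive interval. Let

$$f(x)=\prod_{i=1}^nx_i^{b_i},\qquad X=W\times\mathbb R_+^{n-k},\qquad W=\prod_{i=1}^k[l_i,u_i],$$

where $b_i>0$ and $0<l_i<u_i<\infty$. Let $T=[L,U]\subseteq f(X)$ with $0<L<U$. For $k<n$, write $x=(w,v)$ and $B=\sum_{i>k}b_i$, and define

$$h(v)=\prod_{i>k}x_i^{b_i/B},\qquad\chi_{s,\kappa}(t)=\min_{w\in W}\Big\{s^Tw+\kappa\,t^{1/B}\prod_{i\le k}w_i^{-b_i/B}\Big\},\qquad\psi_s=\chi_{s,1}.$$

**Proposition 4** *If $k<n$, then for every $g:Y\to[L,U]$,*

$$K_g=\{(w,v,y)\in W\times\mathbb R_+^{n-k}\times\bar Y\mid s^Tw+h(v)\ge G_{\psi_s}(y)\text{ for all }s\in\mathbb R^k\}.\tag{8}$$

*Proof* The function $h$ is continuous, concave and positively homogeneous, and $f(x)\ge t$ is equivalent to $h(v)\ge t^{1/B}\prod_{i\le k}w_i^{-b_i/B}$. So the set in (8) is closed, convex, and contains $S_g$.

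Let $s^Tw+\gamma^Tv+\beta^Ty\ge c$ be valid for $S_g$. Then $\gamma\ge0$, since increasing $v$ preserves feasibility. Put $\kappa=\inf\{\gamma^Tv\mid v\ge0,\ h(v)\ge1\}$. By homogeneity,

$$\gamma^Tv\ge\kappa h(v)\ \text{ for }v\ge0,\qquad\phi_{(s,\gamma)}=\chi_{s,\kappa}.\tag{9}$$

Validity gives $\chi_{s,\kappa}(g(y))\ge c-\beta^Ty$ on $Y$. If $\kappa>0$, every point of the set in (8) satisfies

$$s^Tw+\gamma^Tv\ge s^Tw+\kappa h(v)\ge\kappa G_{\psi_{s/\kappa}}(y)\ge c-\beta^Ty.$$

If $\kappa=0$, it satisfies $s^Tw+\gamma^Tv\ge\min_{w'\in W}s^Tw'\ge c-\beta^Ty$. □

For $k=0$, (8) is the single inequality $h(v)\ge\operatorname{cl\,conv}(g^{1/B})(y)$ used in [14]. For $k=1$ it is a one-parameter family with explicit transformations. The minimum defining $\psi_s(t)$ is attained at $u_1$ if $s\le0$, and otherwise at the point of $[l_1,u_1]$ nearest to $\big(b_1t^{1/B}/(Bs)\big)^{B/(B+b_1)}$.

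**Theorem 5** *In the setting of this section, $r=\min\{k+1,n\}$. Every right-hand side admits a description with $r$ linking variables, and some right-hand side requires $r$. If $k\ge1$ and $n\ge2$, then*

$$E_N=\Theta\big(N^{-1/\min\{k,\,n-1\}}\big),$$

*and some right-hand side in two variables has no exact $N$-system for any $N$.*

*Proof* Let $q=\min\{k,n-1\}$. If $k<n$, then (8) is a description with the $k+1$ linking variables $z=(w',\zeta)$. The set $C$ imposes $w'=w\in W$, $v\ge0$ and $\zeta\le h(v)$. The set $C'$ imposes $y\in\bar Y$ and $s^Tw'+\zeta\ge G_{\psi_s}(y)$ for all $s$. If $k=n$, take $z=x$. Thus $q+1$ linking variables suffice, and Proposition 3 gives $r\le q+1$.

For the reverse inequality, put $l_i=0$ and $u_i=\infty$ for $i>k$. There are a point $\bar x\in X$ with $L<f(\bar x)<U$ and a set $I\subseteq\{1,\dots,k\}$ of size $q$ such that $\bar x_i$ is at a bound exactly when $i\in I$. If $k<n$, fix $w$ at a vertex of $W$ and scale a positive $v$. If $k=n$, follow an increasing edge path from $l$ to $u$, and stop at a level in $(L,U)$ that no vertex attains.

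Let $J$ be a small open interval about $1$. Choose distinct $\lambda_i\in J$ for $i\in I$, and set $\lambda_i=1$ for $i\notin I$. Put $c_i=\bar x_i/\lambda_i$ and $\alpha_i=b_i/c_i$. Since $\alpha>0$, it lies in $\operatorname{int}D$. For $\lambda\in J$, let $x_i(\lambda)$ be the point of $[l_i,u_i]$ nearest to $\lambda c_i$. If $J$ is small enough, then $f(x(\lambda))\in(L,U)$.

The point $x(\lambda)$ is the unique minimizer of $\alpha^Tx-\lambda\log f(x)$ over the positive points of $X$. Hence it is the unique minimizer of $\alpha^Tx$ over the closed convex set $A(f(x(\lambda)))$.

For small $J$, the curve $x(\cdot)$ is piecewise linear, and for each $i\in I$ its derivative jumps by $\pm c_ie_i$ at $\lambda_i$. The coordinates of the derivative outside $I$ are nonzero. The directions of the curve therefore span a space of dimension at least $q+1$. This proves $r=q+1$, and Proposition 3 shows that $r$ linking variables can be necessary.

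Now let $k\ge1$ and $n\ge2$, so that $r\ge2$. Theorem 3(i) gives the lower bound on $E_N$, and Proposition 2 gives the last assertion. If $k=n$, Theorem 3(ii) gives the upper bound.

If $k<n$, a unit vector $(s,\gamma)\in D$ has the profile $\chi_{s,\kappa}$ by (9). Here $0\le\kappa\le\sum_i\gamma_i$, so $\|(s,\kappa)\|\le\sqrt n$. The function $\chi_{s,\kappa}(t)$ is positively homogeneous and Lipschitz in $(s,\kappa)$, uniformly for $t\in T$. Take an $N$-point net of mesh $O(N^{-1/k})$ in the part $\kappa\ge0$ of the unit sphere of $\mathbb R^{k+1}$, and let $\Psi$ consist of the corresponding functions $\chi_{s,\kappa}$. Then (1) holds with $\varepsilon=O(N^{-1/k})$, and Theorem 1 applies. □

As in [14], these results reduce the hull to envelopes of the separate sides and do not bound the cost of computing those envelopes. The lower bounds are worst-case statements over $g$, so particular right-hand sides may admit shorter descriptions.
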